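# Admissibility of Naive Estimators of the Selected Entropy: A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**: Let $X_1,\dots,X_k$, $k\ge2$, be independent gamma variables with unknown scale parameters and a common known shape parameter $\alpha>0$. The population giving the $r$th smallest observation $Z_r$ is selected, and its Shannon entropy is estimated under squared error loss. We prove that the naive estimator $\ln Z_r-c$ is admissible among all estimators if and only if $c=\psi(\alpha)$ and $(r-1)(k-r)\le1$. For $k=r=2$, Masihuddin and Misra (2022a) proved inadmissibility for $c$ outside $[\psi(\alpha),\psi(2\alpha)-\ln2]$ and conjectured admissibility inside it. The conjecture therefore fails at every point of the interval except the left endpoint. For the largest and the smallest observation we give explicit dominating estimators for every $k$ and every $c\ne\psi(\alpha)$. A complete class theorem extends the inadmissibility to every scale invariant selection rule that can select each population. Unequal shape parameters are also treated for the two extreme ranks.

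*AMS 2010 Subject Classifications:* 62C15 · 62F07 · 62F10 · 94A17

## 1 Introduction

The entropy of Shannon (1948) ranks populations by their volatility. The population with the largest entropy is called the "worse" one, and that with the smallest entropy the "better" one. When the same data are used to choose a population and to estimate its entropy, the estimand is random, and the problem is one of estimation after selection. Decision theoretic work on normal populations includes Sackrowitz and Samuel-Cahn (1986), Hwang (1993), Bolotskikh (2015) and Masihuddin and Misra (2022b). For gamma populations, Vellaisamy (1992) used differential inequalities to improve on natural estimators of the selected scale parameter.

Let $X_1,\dots,X_k$ be independent, with $X_i$ gamma distributed with known shape $\alpha$ and unknown scale $\theta_i$. The entropy of $X_i$ is $\ln\theta_i$ plus a known constant. Let $Z_1\le\dots\le Z_k$ be the ordered observations. The rule of rank $r$ selects the index $S$ with $X_S=Z_r$. The natural rules for the worse and the better population are $r=k$ and $r=1$. We estimate $H_S(\theta)=\ln\theta_S$ with risk
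$$\mathcal R(\theta,\delta)=\mathbb E_\theta(\delta(X)-\ln\theta_S)^2 .$$
The naive estimators are
$$\delta_c(X)=\ln X_S-c,\qquad c\in\mathbb R .$$
They include the plug-in estimators $c=\ln\alpha$ and $c=\ln(\alpha+1)$. They also include the generalized Bayes estimator for the Jeffreys prior, $c=\psi(\alpha)$, where $\psi$ is the digamma function. Admissibility always refers to the class of all estimators.

The closest earlier result is Theorem 2.3 of Masihuddin and Misra (2022a). For $k=r=2$ it shows that $\delta_c$ is inadmissible if $c<\psi(\alpha)$ or $c>\psi(2\alpha)-\ln2$. In the second case the method of Stein (1964) and Brewster and Zidek (1974) gives the dominating shrinkage estimator
$$\delta_c^{(S)}=\ln Z_2-\min\{c,\ \psi(2\alpha)-\ln(1+Z_1/Z_2)\}.\tag{1.1}$$
Those authors conjecture that all remaining $\delta_c$ are admissible, and they ask about more than two populations. We know of no later published work that settles either question. We prove that, for all $k\ge2$, $1\le r\le k$ and $\alpha>0$,
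$$\boxed{\ \ln Z_r-c\ \text{ is admissible}\iff c=\psi(\alpha)\ \text{ and }\ (r-1)(k-r)\le1.\ }\tag{1.2}$$

The truncation (1.1) has no effect when $c\le\psi(2\alpha)-\ln2$. Our improvements instead balance gains and losses between different values of the ratios $X_i/X_j$. They rest on an integration by parts identity for $\ln X_i$ and on its inversion. At $c=\psi(\alpha)$ the identity is the zero-bias identity of Goldstein and Reinert (1997), in its form for infinitely divisible laws (Averkamp and Houdré, 2006; Arras and Houdré, 2019).

Sections 2 and 3 treat the worse and the better population. Section 4 gives the complete class theorem and its consequences, one of which is that (1.1) can itself be improved. Section 5 treats intermediate ranks and completes the proof of (1.2). Section 6 contains final remarks.

## 2 Estimating the Entropy of the Selected Worse Population

We begin with notation and two lemmas that serve all selection rules. Put $W_i=\ln X_i$, $\eta_i=\ln\theta_i$ and $U_i=W_i-\eta_i$. We pass freely between $x$ and $w=\ln x$, and between $\theta$ and $\eta$. The $U_i$ are independent with density $g(u)=e^{\alpha u-e^u}/\Gamma(\alpha)$, which satisfies
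$$g(u+s)\le e^{\alpha s}g(u),\qquad s\ge0.\tag{2.1}$$
Write $f(y)=\prod_jg(y_j)$ and $\mathcal C=\{w:w_1\le\dots\le w_k\}$. Let $\mathbf e_i$ be the unit vectors and $\mathbf 1=\sum_i\mathbf e_i$. A function is *invariant* if it is unchanged by $w\mapsto w+t\mathbf 1$. The letter $C$ denotes positive constants that may change from line to line. We repeatedly use
$$\mathcal R(\theta,\delta+t\gamma)-\mathcal R(\theta,\delta)=2t\,\mathbb E[\gamma\,(\delta-\eta_S)]+t^2\,\mathbb E\gamma^2 .\tag{2.2}$$

Given $c$, let $a=\psi^{-1}(c)>0$ and $\lambda=a-\alpha$. Thus $\lambda=0$ exactly when $c=\psi(\alpha)$. Define
$$v(s)=\sum_{n\ge0}\frac{e^{-(\alpha+n)s}}{a+n}\quad(s>0),\qquad q(u)=\int_0^\infty v(s)g(u+s)\,ds .$$
A hat denotes the Laplace transform on $(0,\infty)$. The series for the digamma function gives, for $\operatorname{Re}z>-\alpha$,
$$\hat v(z)=\sum_{n\ge0}\frac1{(a+n)(\alpha+n+z)}=\frac{\psi(\alpha+z)-c}{z-\lambda}.\tag{2.3}$$

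**Lemma 2.1.**

(i) $v(s)\ge e^{-\alpha s}/a$, and $\int_0^\infty v^2e^{\beta s}ds<\infty$ for $\beta<2\alpha$. Also $q(u)\le C(1+|u|)g(u)$ and $g(u)\le e\alpha a\,q(u-1/\alpha)$.

(ii) $(u-c)g(u)=-q'(u)-\lambda q(u)$.

(iii) Let $\rho\in C_c^\infty(s_0,\infty)$ be real, with $s_0\ge0$, and put
$$\phi(s)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=0}e^{zs}\,\frac{\hat\rho(z)}{\hat v(z)}\,dz .\tag{2.4}$$
Then $\phi$ is real, vanishes for $s\le s_0$, and satisfies $v*\phi=\rho$ and
$$|\phi(s)|\le\frac{a\,e^{-\alpha s}}{2\pi}\int_{\mathbb R}|t|\,|\hat\rho(-\alpha+\mathrm it)|\,dt .$$

*Proof.* (i) The first two claims follow from $1/a\le e^{\alpha s}v(s)\le1/a-\ln(1-e^{-s})$. Next,
$$q(u)/g(u)=\int_0^\infty e^{\alpha s}v(s)\exp\{-e^u(e^s-1)\}\,ds .$$
The last factor is at most $1$, and at most $\exp(-e^{s-|u|}/2)$ for $s>|u|+1$. This gives the third claim. For the fourth, (2.1) shows that $v(s)g(u-1/\alpha+s)\ge g(u)/(ea)$ for $0<s<1/\alpha$.

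(ii) Multiply by $e^{zu}$, with $z$ imaginary, and integrate. The two sides give $\Gamma(\alpha+z)/\Gamma(\alpha)$ times $\psi(\alpha+z)-c$ and $(z-\lambda)\hat v(z)$, respectively. These agree by (2.3).

(iii) All terms of the series (2.3) lie in one closed quadrant, so the sum has modulus at least that of its first term. Hence $1/\hat v$ is analytic on $\operatorname{Re}z>-\alpha$, and $|1/\hat v(z)|\le a|\alpha+z|$. On the closure of this half plane, $|\hat\rho(z)|\le Ce^{-s_0\operatorname{Re}z}(1+|z|)^{-3}$.

We may therefore move the line in (2.4) to $\operatorname{Re}z=\beta$ for any $\beta>-\alpha$. Letting $\beta\to\infty$ gives the support, and letting $\beta\downarrow-\alpha$ gives the bound. The Fourier transform shows that $\phi$ is real and that $v*\phi=\rho$. ∎

Let $p_j=\theta_j^{-1}/\sum_l\theta_l^{-1}$ and $D_\eta(w)=\int f(w+t\mathbf 1-\eta)\,dt$. For invariant $\gamma$ we have $\mathbb E\gamma=\int\gamma D_\eta\,d\dot w$, where $d\dot w$ is Lebesgue measure on any one of the hyperplanes $\{w_j=0\}$.

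**Lemma 2.2.** We have
$$D_\eta(w)=\frac{\Gamma(k\alpha)}{\Gamma(\alpha)^k}\,\frac{\prod_j(p_jx_j)^\alpha}{(p\cdot x)^{k\alpha}} .$$
Given the ratios of the observations, the conditional means of $e^{U_i}$ and $U_i$ are, respectively,
$$k\alpha\,\frac{p_iX_i}{p\cdot X}\qquad\text{and}\qquad\psi(k\alpha)+\ln\frac{p_iX_i}{p\cdot X}.$$

*Proof.* Substitute $y=e^t\sum_jx_j/\theta_j$. Then $f(w+t\mathbf 1-\eta)\,dt$ becomes the stated expression for $D_\eta(w)$ times the Gamma$(k\alpha,1)$ law of $y$. Moreover $e^{w_i+t-\eta_i}=y\,p_ix_i/(p\cdot x)$. ∎

### 2.1 Explicit improvements over naive estimators

**Theorem 2.1.** Let $r=k$ and $c\ne\psi(\alpha)$. Put
$$h=\frac{|\ln(a/\alpha)|}{4(k\alpha+1)},\qquad b=a-\sqrt{a\alpha}.$$
Take a probability density $\rho\in C_c^\infty(0,h)$, define $\phi$ by (2.4), and let $B_1=e^{k\alpha h}\int_0^\infty\phi^2e^{\alpha s}ds$. Then
$$\ln Z_k-c+\frac b{B_1}\,\phi\Big(\ln\frac{Z_k}{Z_{k-1}}\Big)\,I(Z_{k-1}\le e^hZ_1)$$
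has strictly smaller risk than $\delta_c$ at every $\theta$.

*Proof.* Write the estimator as $\delta_c+(b/B_1)\gamma$. Let $G\ge0$ be defined like $\gamma$, with $\rho$ in place of $\phi$. Since $v*\phi=\rho$,
$$\int\phi(s)q(y+s)\,ds=\int\rho(s)g(y+s)\,ds .$$
Apply $-d/dy-\lambda$ to both sides. Lemma 2.1(ii) and $-g'(u)=(e^u-\alpha)g(u)$ give
$$\int\phi(s)(y+s-c)g(y+s)\,ds=\int\rho(s)(e^{y+s}-a)g(y+s)\,ds .$$
Use this conditionally on $(W_j)_{j\ne i}$, with $y=\max_{j\ne i}W_j-\eta_i$, and sum over $i$. We obtain
$$\mathbb E[\gamma\,(U_S-c)]=\mathbb E[G\,(e^{U_S}-a)].\tag{2.5}$$

On $\{G>0\}$ we have $Z_k\le e^{2h}Z_1$. On this set $X_i/(p\cdot X)\in[e^{-2h},e^{2h}]$, and permuting the coordinates of $w$ changes $D_\eta(w)$ by a factor of at most $e^{2hk\alpha}$. As $G$ is symmetric, $\mathbb E[G\,I(S=i)]$ is within a factor $e^{2hk\alpha}$ of $\mathbb EG/k$. Lemma 2.2 and $\sum p_i=1$ now give
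$$\Big|\ln\frac{\mathbb E[Ge^{U_S}]}{\alpha\,\mathbb EG}\Big|\le2h(k\alpha+1)=\tfrac12|\ln(a/\alpha)| .$$
Thus $\mathbb E[Ge^{U_S}]/\mathbb EG$ is at most $\sqrt{a\alpha}$ if $a>\alpha$, and at least $\sqrt{a\alpha}$ if $a<\alpha$. In both cases (2.5) yields
$$b\,\mathbb E[\gamma\,(U_S-c)]\le-b^2\,\mathbb EG .$$

Write the points of $\{S=i\}$ as $w+s\mathbf e_i$, with $w_i=\max_{j\ne i}w_j$ and $s>0$. Since $-k\alpha\le\partial_i\ln D_\eta\le\alpha$,
$$\int\phi^2(s)D_\eta(w+s\mathbf e_i)\,ds\le D_\eta(w)\int\phi^2e^{\alpha s}ds\le B_1\int\rho(s)D_\eta(w+s\mathbf e_i)\,ds .$$
Hence $\mathbb E\gamma^2\le B_1\mathbb EG$. By (2.2), the risk difference is at most $-b^2\,\mathbb EG/B_1<0$. ∎

### 2.2 Admissibility of the Jeffreys estimator

For a measure $\pi$ on $\mathbb R^k$ put
$$m(w)=\int f(w-\eta)\,\pi(d\eta),\qquad N_i(w)=\int(w_i-\eta_i-c)f(w-\eta)\,\pi(d\eta).$$
If $\pi$ is finite and compactly supported, its Bayes estimator is $\delta_\pi=\delta_c-N_S/m$. The integrated risk of any $\delta$ exceeds that of $\delta_\pi$ by $\int(\delta-\delta_\pi)^2m\,dw$. For $\delta=\delta_c$ this excess is
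$$\mathcal E(\pi)=\int\frac{N_S^2}{m}\,dw .$$
The next lemma uses the method of Blyth (1951), with squared cutoffs as in Brown and Hwang (1982).

**Lemma 2.3.** Let $S$ be the rule of rank $r$. Suppose that there are compactly supported Lipschitz functions $\omega_n$ on $\mathcal C$, equal to $1$ on $\mathcal C\cap[-1,1]^k$, such that
$$\sum_{j=1}^k\int_{\mathcal C}e^{-\alpha|\eta_j-\eta_r|/4}(\partial_j\omega_n)^2\,d\eta\longrightarrow0.\tag{2.6}$$
Then $\delta_{\psi(\alpha)}$ is admissible.

*Proof.* Take $c=\psi(\alpha)$, extend $\omega_n$ symmetrically to $\mathbb R^k$, and let $\pi_n$ have density $\omega_n^2$. Put $\tau=q/g$. Lemma 2.1(ii) and integration by parts give
$$N_i(w)=-2\int\tau(w_i-\eta_i)f(w-\eta)\,\omega_n\,\partial_i\omega_n\,d\eta .$$
By the Cauchy–Schwarz inequality,
$$\mathcal E(\pi_n)\le4\sum_i\int(\partial_i\omega_n)^2\;\mathbb E_\eta[\tau(U_i)^2I(S=i)]\,d\eta .$$
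The $r$th smallest coordinates of $W$ and of $\eta$ differ by at most $\max_j|U_j|$. So $S=i$ implies $|\eta_i-\eta_{(r)}|\le2\max_j|U_j|$, and the expectation above is at most
$$e^{-\alpha|\eta_i-\eta_{(r)}|/4}\;\mathbb E\big[\tau(U_i)^2e^{\alpha\max_j|U_j|/2}\big].$$
The second factor is finite by Lemma 2.1(i). Thus (2.6) gives $\mathcal E(\pi_n)\to0$.

Suppose that the risk of $\delta$ nowhere exceeds that of $\delta_c$. Then $\int(\delta-\delta_{\pi_n})^2m_n\le\mathcal E(\pi_n)$, and so $\int(\delta-\delta_c)^2m_n\le4\mathcal E(\pi_n)\to0$. Since $m_n(w)\ge\int_{[-1,1]^k}f(w-\eta)\,d\eta>0$, we get $\delta=\delta_c$ almost everywhere. ∎

**Theorem 2.2.** For every $k\ge2$, the estimator $\ln Z_k-c$ is admissible if and only if $c=\psi(\alpha)$.

*Proof.* Necessity is Theorem 2.1. For sufficiency, let $\chi(t)=\min\{1,(2-|t|)_+\}$ and
$$L_j=n^{2^{j-1}},\qquad\omega_n(\eta)=\prod_{j=1}^k\chi(\eta_j/L_j).$$
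Then $|\partial_j\omega_n|\le L_j^{-1}\prod_{l\le j}I(|\eta_l|\le2L_l)$. Integrating the weight in the $j$th term of (2.6) over $\eta_{j+1},\dots,\eta_k$ gives $(4/\alpha)^{k-j}$. That term is therefore at most $CL_1\cdots L_{j-1}/L_j=C/n$. ∎

## 3 Estimating the Entropy of the Selected Better Population

For $r=1$ the function $v$ gives an improvement directly, without inversion.

**Theorem 3.1.** Let $r=1$ and $c\ne\psi(\alpha)$. Put $J=\int_0^\infty v^2e^{\alpha s}ds$ and $B_2=J^{k-1}(e\alpha a)^k$. Then
$$\ln Z_1-c+\frac{\lambda}{B_2}\prod_{j=2}^k\ \sum_{n\ge0}\frac{(Z_1/Z_j)^{\alpha+n}}{a+n}$$
has strictly smaller risk than $\delta_c$ at every $\theta$.

*Proof.* The product is $\gamma=\prod_{j\ne S}v(W_j-W_S)$. Let $A_\eta=\int\prod_jq(t-\eta_j)\,dt>0$. On $\{S=i\}$, integrate first over the coordinates other than $W_i=t$. Lemma 2.1(ii) gives
$$\begin{aligned}\mathbb E[\gamma\,(U_S-c)]&=\sum_i\int(t-\eta_i-c)g(t-\eta_i)\prod_{j\ne i}q(t-\eta_j)\,dt\\&=-\int\Big(\frac d{dt}+k\lambda\Big)\prod_jq(t-\eta_j)\,dt=-k\lambda A_\eta .\end{aligned}$$
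By (2.1), $\int v^2(s)g(u+s)\,ds\le Jg(u)$. Together with Lemma 2.1(i), this gives
$$\mathbb E\gamma^2\le kJ^{k-1}\int\prod_jg(t-\eta_j)\,dt\le kB_2A_\eta .$$
By (2.2), the risk difference is at most $-k\lambda^2A_\eta/B_2<0$. ∎

**Theorem 3.2.** For every $k\ge2$, the estimator $\ln Z_1-c$ is admissible if and only if $c=\psi(\alpha)$.

*Proof.* Necessity is Theorem 3.1. For sufficiency, use Lemma 2.3 with $\omega_n=\prod_j\chi(\eta_j/L_{k+1-j})$. The substitution $\eta_j\mapsto-\eta_{k+1-j}$ turns (2.6) into the sum estimated in Theorem 2.2. ∎

**Remark 3.1.** Masihuddin and Misra (2022a) also conjecture that the selected entropy has no unbiased estimator. For $a=\alpha$, however, Lemma 2.1(ii) gives
$$\mathbb E[(U_i-\psi(\alpha))I(W_i>y)]=q(y-\eta_i)=\mathbb E[v(W_i-y)I(W_i>y)].$$
Condition on the other $W_j$, take $y$ to be their maximum or their minimum, and sum over $i$. It follows that
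$$\ln Z_k-\psi(\alpha)-v\Big(\ln\frac{Z_k}{Z_{k-1}}\Big)\qquad\text{and}\qquad\ln Z_1-\psi(\alpha)+\sum_{j=2}^kv\Big(\ln\frac{Z_j}{Z_1}\Big)$$
have mean $\mathbb E\ln\theta_S$ for $r=k$ and $r=1$, respectively. This is the $(U,V)$ method of Robbins (1988), and we claim no priority for these formulas. See also Vellaisamy (1993) and Nematollahi and Jafari Jozani (2016).

## 4 Estimating the Entropy under a General Selection Rule

In this section $S$ is any measurable invariant selection rule for which every set $\{S=i\}$ has positive Lebesgue measure. Define
$$Q_iF(w)=\int_0^\infty v(s)F(w+s\mathbf e_i)\,ds .$$

**Lemma 4.1.** Let $\pi$ be a measure for which $\int(1+|w_i-\eta_i|)f(w-\eta)\,\pi(d\eta)$ is locally bounded in $w$. If $N_i\equiv0$, then $m(w+t\mathbf e_i)=e^{-\lambda t}m(w)$ for all $w$ and $t$.

*Proof.* By Lemma 2.1(i),
$$Q_im(w)=\int q(w_i-\eta_i)\prod_{j\ne i}g(w_j-\eta_j)\,\pi(d\eta)<\infty .$$
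Lemma 2.1(ii) and Fubini's theorem give $Q_im(w+t\mathbf e_i)=e^{-\lambda t}Q_im(w)$. For $\rho$ and $\phi$ as in Lemma 2.1(iii), it follows that
$$\int\rho(s)m(w+s\mathbf e_i)\,ds=\int\phi(s)\,Q_im(w+s\mathbf e_i)\,ds=\hat\phi(\lambda)\,Q_im(w).$$
The double integral converges absolutely because $\lambda>-\alpha$. So replacing $w$ by $w+t\mathbf e_i$ multiplies the left side by $e^{-\lambda t}$. Now $\rho$ and $w$ are arbitrary, and $m$ is continuous by (2.1) and dominated convergence. The claim follows. ∎

In standard exponential family problems, admissible estimators are generalized Bayes and hence analytic (Sacks, 1963; Brown, 1971; Berger and Srinivasan, 1978). The following is a version for the selected entropy, in which boundary terms appear. Let $\mathcal P$ be the open probability simplex and $\ell(p)=-\sum_j\ln p_j\ge k\ln k$.

**Theorem 4.1.** Let $\delta=\ln X_S-\Phi(X)$ have finite risk, with $\Phi$ invariant and locally bounded. Then at least one of the following holds.

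(a) There is a bounded invariant $\gamma$, vanishing for large $Z_k/Z_1$, such that $\delta+\gamma$ has strictly smaller risk than $\delta$ at every $\theta$.

(b) There are a measure $\mu\ne0$ on $\mathcal P$ with $\int\ell\,d\mu<\infty$, and finite measures $\nu_i$ on the faces $\{p_i=0\}$ of $\overline{\mathcal P}$, such that for almost all $x$ with $S=i$,
$$\int\frac{\psi(k\alpha)+\ln\{p_ix_i/(p\cdot x)\}-\Phi(x)}{(p\cdot x)^{k\alpha}}\,\mu(dp)=\int\frac{\nu_i(dp)}{(p\cdot x)^{k\alpha}} .\tag{4.1}$$

In case (b), $\Phi$ agrees almost everywhere on each set $\{S=i\}$ with a real analytic function on $(0,\infty)^k$.

*Proof.* Let $K$ be the closure of the set of points
$$(p,b_0,b_1,\dots,b_k)=\Big(p,\frac1{\ell(p)},\frac{-\ln p_1}{\ell(p)},\dots,\frac{-\ln p_k}{\ell(p)}\Big),\qquad p\in\mathcal P .$$
The set $K$ is compact, and $b_1+\dots+b_k=1$ on it. Its points with $b_0>0$ are exactly the displayed ones. If $b_0=0$ and $b_i>0$, then $p_i=0$.

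For bounded invariant $\gamma$ vanishing for large $Z_k/Z_1$, define a continuous function on $K$ by
$$T\gamma=\int\gamma\,\frac{\prod_jx_j^\alpha}{(p\cdot x)^{k\alpha}}\Big\{b_0\Big[\psi(k\alpha)+\ln\frac{x_S}{p\cdot x}-\Phi(x)\Big]-b_S\Big\}\,d\dot w .$$
By Lemma 2.2,
$$\mathbb E[\gamma\,(\delta-\eta_S)]=C\,\ell(p)\Big(\prod_jp_j^\alpha\Big)T\gamma,\qquad\mathbb E\gamma^2\le C_\gamma\prod_jp_j^\alpha .$$
If some $T\gamma$ is negative throughout $K$, then (2.2) shows that a small positive multiple of $\gamma$ satisfies (a).

Otherwise the linear space $\{T\gamma\}$ misses the open cone of negative functions in $C(K)$. The Hahn–Banach and Riesz theorems give a probability measure $\Lambda$ on $K$ with $\int T\gamma\,d\Lambda=0$ for all $\gamma$. Let $\mu$ and $\nu_i$ be the $p$-marginals of $b_0\Lambda$ and $b_iI(b_0=0)\Lambda$. Then $\int\ell\,d\mu\le1$, and Fubini's theorem gives (4.1). If $\mu=0$, then (4.1) forces every $\nu_i$ to vanish, which contradicts $\sum_{i\ge1}b_i=1$.

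Finally, solve (4.1) for $\Phi$. The resulting integrals are holomorphic where all $\operatorname{Re}x_j>0$, and the denominator is positive for real $x$. ∎

**Corollary 4.1.1.** For $\psi(2\alpha)-\ln2<c<\psi(2\alpha)$, the shrinkage estimator (1.1) is inadmissible.

*Proof.* Its function $\Phi$ is continuous and has a corner at $Z_1/Z_2=e^{\psi(2\alpha)-c}-1\in(0,1)$. So (b) fails. ∎

**Theorem 4.2.** For every selection rule of this section and every $c\ne\psi(\alpha)$, the estimator $\ln X_S-c$ is dominated as in Theorem 4.1(a).

*Proof.* Suppose that (4.1) holds with $\Phi\equiv c$. Both sides are analytic and agree on a set of positive measure. Hence (4.1) holds for every $i$ and every $x$.

The right side does not depend on $x_i$. The left side tends to $0$ as $x_i\to\infty$, by dominated convergence, because $(p\cdot x)^{-k\alpha}$ and $|\ln\{p_ix_i/(p\cdot x)\}|$ both decrease in $x_i$. So both sides vanish identically.

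Let $\pi$ be the image of $dt\,\mu(dp)/\prod_jp_j^\alpha$ under $\eta_j=-t-\ln p_j$. The substitution in Lemma 2.2, with $\int\ell\,d\mu<\infty$, shows that $\pi$ meets the integrability condition of Lemma 4.1. It also shows that $m$ is positive and invariant, and that $N_i\equiv0$ for every $i$. Applying Lemma 4.1 in each coordinate gives
$$m(w)=m(w+t\mathbf 1)=e^{-k\lambda t}m(w).\tag{4.2}$$
Thus $\lambda=0$, a contradiction. ∎

Permutation symmetry played no part in this section. This lets us treat unequal sample sizes.

**Theorem 4.3.** Let $X_i$ have known shape $\alpha_i>0$. Let $S$ be the index of the largest, or of the smallest, of $X_1/\beta_1,\dots,X_k/\beta_k$, where the $\beta_i>0$ are given. Then $\ln X_S-c_S$ is admissible if and only if $c_i=\psi(\alpha_i)$ for every $i$.

*Proof.* Dividing $X_i$ and $\theta_i$ by $\beta_i$ shifts the estimand by the observed quantity $\ln\beta_S$. So we may take $\beta_i=1$. Put $\lambda_i=\psi^{-1}(c_i)-\alpha_i$.

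Lemmas 2.1 and 4.1 concern one coordinate at a time, and hold with $(\alpha_i,c_i,\lambda_i)$. Lemma 2.2 and Theorem 4.1 hold with $\sum_j\alpha_j$ in place of $k\alpha$, and with $\alpha_j$ in the $j$th factor of each product.

If all $\lambda_i=0$, the proof of Lemma 2.3 applies with $\min_j\alpha_j$ in the exponential weight. The same cutoffs then give admissibility.

If $\sum_i\lambda_i\ne0$, the proof of Theorem 4.2 gives inadmissibility, since $k\lambda$ in (4.2) becomes $\sum_i\lambda_i$.

In the remaining case there are $i$ and $j$ with $c_i<\psi(\alpha_i)$ and $c_j>\psi(\alpha_j)$. When the largest observation is selected, the event $\{S=i\}$ is increasing in $U_i$, so $\mathbb E(U_i\mid S=i)\ge\psi(\alpha_i)$. Raising $c_i$ to $\psi(\alpha_i)$ then strictly lowers the risk. When the smallest is selected, $\mathbb E(U_j\mid S=j)\le\psi(\alpha_j)$, and we lower $c_j$ to $\psi(\alpha_j)$. ∎

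## 5 Estimating the Entropy of a Population of Intermediate Rank

Let $S$ again be the rule of rank $r$. In the three lemmas below, $c=\psi(\alpha)$ and $(r-1)(k-r)\ge2$. We show that $\mathcal E(\pi)$ cannot be small. The guiding ideas are the link between admissibility and recurrence (Brown, 1971) and the proof of transience by flows of finite energy (Lyons, 1983). Neither result is used.

Put
$$\langle w\rangle=1+\max_j|w_j|,\qquad\|\pi\|=\sup_w\frac{\pi(w+[-1,1]^k)}{\langle w\rangle^2}.$$
Let $\Pi$ be the class of finitely supported, permutation symmetric measures with $\|\pi\|=1$. All constants below are uniform over $\Pi$. Define
$$F_-=Q_{r+1}\cdots Q_km,\qquad F_+=Q_rF_- .$$
By Lemma 2.1(ii), $N_i=-\partial_iQ_im$. The functions $m$, $N_i$, $F_\pm$ and all their derivatives are convolutions of $\pi$ with continuous, exponentially decreasing kernels. Each is therefore $O(\langle w\rangle^2)$.

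The function $\xi=N_S^2/m$ is symmetric. Put
$$\xi_+(w_1,\dots,w_r)=\int\xi(w)\,dw_{r+1}\cdots dw_k,$$
$$\xi_-(w_r,\dots,w_k)=\int\xi(z)\exp\Big\{-\frac\alpha2\sum_{j\ge r}|z_j-w_j|\Big\}\,dz .$$
Then
$$\int\xi_+=\mathcal E(\pi),\qquad\int\xi_-\le C\mathcal E(\pi),\qquad\sup_{w_{r+1},\dots,w_k}\int\xi_-\,dw_r\le C\mathcal E(\pi).\tag{5.1}$$

**Lemma 5.1.** For all $\sigma,M>0$ there is a constant $C$ with the following properties.

(i) If $\langle w\rangle\le R$, then $m(w)\le CR^\sigma F_\pm(w)+CR^{-M}$.

(ii) If $w\in\mathcal C$, $i\ge r$ and $w_i=w_r>w_{r-1}$, then $|\partial_iF_+|\le C\sqrt{m\,\xi_+}$ at $w$.

(iii) If $w\in\mathcal C$, $i\le r$ and $w_i=w_r$, then at $w$, with $d=1+w_{r+1}-w_r$,
$$|\partial_iF_-|\le Cd^\sigma\sqrt{m\,\xi_-}+Cd^{-M}\langle w\rangle^2 .$$

*Proof.* For a large integer $l$, choose $\rho\in C_c^\infty(1,2)$ with integral $1$ and vanishing moments of orders $1,\dots,l-1$. For $0<h\le1$ put $\rho_h(s)=\rho(s/h)/h$. By Taylor's formula, averaging $m$ or $\partial_iF_-$ against $\rho_h$ or $\rho_{h/2}$ in any set of coordinates changes it by $O(h^l\langle w\rangle^2)$.

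(i) Since $|\rho_h|\le Cv/h$, we get $m\le Ch^{-k}F_\pm+Ch^lR^2$. Take $h=R^{-\sigma/k}$ and $l$ large.

(ii) We have $\partial_iF_+=-\big(\prod_{j\ge r,\,j\ne i}Q_j\big)N_i$. Every point $w+y$ in this integral has $S=i$, so $|N_i|=\sqrt{m\xi}$ there. By the Cauchy–Schwarz inequality, (2.1) and the symmetry of $\xi$,
$$|\partial_iF_+(w)|^2\le\int\prod_{j\ge r,\,j\ne i}v(y_j)^2\,m(w+y)\,dy\int\xi(w+y)\,dy\le C\,m(w)\,\xi_+(w_1,\dots,w_r).$$

(iii) Let $\phi_h$ correspond to $\rho_h$ as in Lemma 2.1(iii). It vanishes for $s\le h$, and $|\phi_h(s)|\le Ch^{-2}e^{-\alpha s}$. On $(0,\infty)^k$ define
$$K_h(y)=\phi_h(y_i)\prod_{j\le r,\,j\ne i}\rho_{h/2}(y_j)\prod_{j>r}v(y_j).$$
Since $v*\phi_h=\rho_h$,
$$\partial_iF_-(w)=-\int K_h(y)N_i(w+y)\,dy+O(h^l\langle w\rangle^2).$$
The region $y_i\ge d-1$ contributes $O(h^{-2}e^{-\alpha d/2}\langle w\rangle^2)$. At the other points where $K_h\ne0$,
$$w_j+y_j<w_r+h<w_i+y_i<w_{r+1}\qquad(j\le r,\ j\ne i),$$
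so $S(w+y)=i$. The square of their contribution is therefore at most
$$\int K_h(y)^2e^{\alpha\sum y_j/2}m(w+y)\,dy\ \int e^{-\alpha\sum y_j/2}\xi(w+y)\,dy .$$
We have $|K_h|\le Ch^{-k}\prod_jv(y_j)$. So the first factor is at most $Ch^{-2k}m(w)$, by (2.1) and Lemma 2.1(i). The second is at most $\xi_-(w_r,\dots,w_k)$, as one sees by interchanging coordinates $i$ and $r$. Take $h=d^{-\sigma/k}$ and $l$ large. ∎

From a point $z\in\mathcal C$ we follow two kinds of path.

- The *upper path* replaces $z_j$ by $\max(z_j,t)$ for all $j\ge r$, as $t$ increases from $z_r$.
- The *lower path* replaces $z_j$ by $\min(z_j,t)$ for all $j\le r$, as $t$ decreases from $z_r$.

Both stay in $\mathcal C$, and every moving coordinate equals the $r$th coordinate $t$. Thus Lemma 5.1(ii) controls $F_+$ along upper paths, and Lemma 5.1(iii) controls $F_-$ along lower paths.

Let $P_{L,H}$ be the following law on $\mathcal C$. The first $r-1$ coordinates are an ordered uniform sample from $[-2L,-L]$, the $r$th is $0$, and the last $k-r$ are an independent ordered uniform sample from $[H,2H]$. Put $V(L,H)=\int F_+\,dP_{L,H}$. Let $V_R=V(R^3,R^2)$ if $k-r\ge2$, and $V_R=V(R^2,R^3)$ otherwise.

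**Lemma 5.2.** If $\pi\in\Pi$ and $\mathcal E(\pi)\le1$, then $V_R\le CR^{-1/2}$ for all $R\ge1$.

*Proof.* Let $(L,H)$ and $(L',H')$ be the pairs belonging to $R$ and $100R$. Because $(r-1)(k-r)\ge2$,
$$H'/L^{r-1}\le C/R,\qquad L'/(H')^{k-r}\le C/R.\tag{5.2}$$
The paths used below satisfy $\langle w\rangle\le CR^3$. On them, Lemma 5.1(i) gives $m\le CR^{1/4}(F_\pm+R^{-1})$.

We use an elementary inequality. If $y\ge0$ is Lipschitz on an interval of length at most $T$, and $|y'|\le\sqrt{y\zeta}+\epsilon$, then
$$\max y\le2\min y+T\int\zeta+2T\epsilon.\tag{5.3}$$
Indeed, $\max y-\min y\le(T\max y\int\zeta)^{1/2}+T\epsilon\le\frac12\max y+\frac12T\int\zeta+T\epsilon$.

Take $z\sim P_{L,H}$ and $z'\sim P_{L,H'}$ with the same first $r$ coordinates. Their upper paths meet at $t=2H'$. Apply (5.3) to $F_++R^{-1}$ along the joined path. This gives
$$F_+(z)\le2F_+(z')+CR^{1/4}H'\int\xi_+(z_1,\dots,z_{r-1},t)\,dt+C/R .$$
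The density of $(z_1,\dots,z_{r-1})$ is at most $CL^{1-r}$. Taking expectations and using (5.1) and (5.2), we get
$$V(L,H)\le2V(L,H')+CR^{-1/2}.$$

Next take $z\sim P_{L,H'}$ and $z'\sim P_{L',H'}$ with the same last $k-r$ coordinates. For $0<s<R$, the lower paths from $z+s\mathbf e_r$ and $z'+s\mathbf e_r$ meet at $t=-2L'$. Their total length is at most $6L'$, and $R\le d\le CR^3$ on them. With $\sigma$ small and $M$ large in Lemma 5.1(iii), we may apply (5.3) to $F_-+R^{-1}$ with $\zeta=CR^{1/2}\xi_-$ and $\epsilon=CR^{-4}$. Hence
$$F_-(z+s\mathbf e_r)\le2F_-(z'+s\mathbf e_r)+CR^{1/2}L'\int\xi_-(t,z_{r+1},\dots,z_k)\,dt+C/R .$$
Multiply by $v(s)$ and integrate over $(0,R)$. The omitted range $s>R$ contributes $O(R^6e^{-\alpha R/2})$ to $F_+(z)$. The density of $(z_{r+1},\dots,z_k)$ is at most $C(H')^{r-k}$. So (5.1) and (5.2) give
$$V(L,H')\le2V(L',H')+CR^{-1/2}.$$

Altogether $V_R\le4V_{100R}+CR^{-1/2}$. Iteration gives
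$$V_R\le4^nV_{100^nR}+CR^{-1/2}\sum_{j\ge0}(2/5)^j .$$
The first term tends to $0$, because $F_+$ decreases exponentially when $\pi$ has finite support. ∎

**Lemma 5.3.** $\kappa:=\inf_{\pi\in\Pi}\mathcal E(\pi)>0$.

*Proof.* Suppose that $\pi_n\in\Pi$ and $\mathcal E_n=\mathcal E(\pi_n)\to0$. We suppress $n$ in $F_\pm$, and $o(\cdot)$ refers to $n\to\infty$.

*Step 1: local limits.* For any points $w^n\in\mathcal C$, the measures $\pi_n(w^n+\cdot)/\langle w^n\rangle^2$ have norm at most $1$. A subsequence converges vaguely to a measure $\tilde\pi$ of finite norm. Its convolutions with our kernels converge pointwise and locally boundedly. We mark their limits with a tilde.

Suppose that $w^n_i=w^n_r$ for all $n$. Let $O$ be the open set of vectors that become strictly increasing when coordinates $i$ and $r$ are interchanged. Then $S=i$ on $w^n+O$. For bounded open $O'\subset O$, the Cauchy–Schwarz inequality gives
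$$\langle w^n\rangle^{-2}\int_{w^n+O'}|N_i|\le C_{O'}\sqrt{\mathcal E_n}\to0 .$$
So $\tilde N_i=0$ on $O$. The function $\tilde N_i$ is real analytic, since $g$ is holomorphic and decreases exponentially on the strip $|\operatorname{Im}u|\le1$. Hence $\tilde N_i\equiv0$. By Lemma 4.1, $\tilde m$ does not depend on its $i$th coordinate.

In particular $\partial_i\tilde F_-=0$. The case $i=r$ also gives $\tilde F_+=\psi'(\alpha)\tilde F_-$, since $\int v=\psi'(\alpha)$. The sequence $w^n$ was arbitrary, so uniformly in $w\in\mathcal C$,
$$\partial_iF_-(w)=o(\langle w\rangle^2)\ \text{ if }w_i=w_r,\qquad F_+(w)=\psi'(\alpha)F_-(w)+o(\langle w\rangle^2).\tag{5.4}$$

If $w^n=0$, the argument applies to every $i$, and $\tilde F_+$ is constant. By Lemma 5.2 the constant is at most $CR^{-1/2}$ for every $R$, so it is $0$. Consequently
$$F_-(0)\to0.\tag{5.5}$$

*Step 2: a path to the origin.* By symmetry, we can choose $w=w^n\in\mathcal C$ with $\pi_n(w+[-1,1]^k)\ge R^2/2$, where $R=\langle w\rangle$. The kernel of $F_-$ is positive and continuous, so
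$$F_-(w)\ge R^2/C.\tag{5.6}$$

Let $z$ be either $w$ or $0$, and let $z^*$ be the point of its lower path at $t=-R$. Along this path $d$ increases at unit speed, and $m\le CR^2$. Fix $d_0>1$. Use (5.4) where $d\le d_0$. Elsewhere use Lemma 5.1(iii) with $\sigma=1/2$ and $M=2$, together with (5.1). This gives
$$|F_-(z)-F_-(z^*)|\le d_0\,o(R^2)+CR^{3/2}\sqrt{R\,\mathcal E_n}+CR^2/d_0 .$$
As $d_0$ is arbitrary, the left side is $o(R^2)$. By (5.4),
$$F_+(z^*)=\psi'(\alpha)F_-(z)+o(R^2).\tag{5.7}$$

The first $r$ coordinates of $w^*$ and of $0^*$ all equal $-R$. Fix $h\in(0,1)$. By (5.1), there are $y_1\le\dots\le y_{r-1}$ in $(-R-h,-R)$ with
$$\int\xi_+(y,t)\,dt\le Ch^{1-r}\mathcal E_n .$$
Replace the first $r-1$ coordinates of $w^*$ and of $0^*$ by $y$. This changes $F_+$ by $O(hR^2)$. The upper paths from the two new points meet at $t=R$. By Lemma 5.1(ii),
$$|F_+(w^*)-F_+(0^*)|\le ChR^2+CR\sqrt{Rh^{1-r}\mathcal E_n}.$$
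As $h$ is arbitrary, the left side is $o(R^2)$. Now (5.7) and (5.5) give $F_-(w)=o(R^2)$, which contradicts (5.6). ∎

We can now prove the main result. The passage from Lemma 5.3 to a dominating estimator follows the separation argument of Stein (1955).

**Theorem 5.1.** Let $k\ge2$, $1\le r\le k$, $\alpha>0$ and $c\in\mathbb R$. Under the rule of rank $r$, the estimator $\ln Z_r-c$ is admissible for $H_S(\theta)$ if and only if $c=\psi(\alpha)$ and $(r-1)(k-r)\le1$.

*Proof.* By Theorem 4.2 we may assume that $c=\psi(\alpha)$. The cases $r=k$ and $r=1$ are Theorems 2.2 and 3.2.

For $k=3$ and $r=2$, use Lemma 2.3 with
$$\omega_n(\eta)=\chi\Big(\frac{\ln\max\{1,|\eta_1|,|\eta_3|\}}{\ln n}\Big).$$
This function has compact support in $\mathcal C$, and $\partial_2\omega_n=0$. Integrating first over $\eta_2$ bounds the sum in (2.6) by
$$C\int_{\mathbb R^2}|\nabla\omega_n|^2\,d\eta_1\,d\eta_3\le C/\ln n .$$

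Now let $(r-1)(k-r)\ge2$. The functional $\mathcal E$ is convex, positively homogeneous and unchanged by permutations. Let $\pi$ be a finitely supported probability measure, with symmetrization $\bar\pi$. Lemma 5.3 gives
$$\mathcal E(\pi)\ge\mathcal E(\bar\pi)\ge\kappa\|\bar\pi\|>\tfrac\kappa2\,\pi\{0\}.\tag{5.8}$$
Put
$$\Delta(\eta,\gamma)=\mathcal R(\eta,\delta_c+\gamma)-\mathcal R(\eta,\delta_c)+\tfrac\kappa2I(\eta=0).$$

Fix a finite set $\Theta_0\ni0$. The vectors in $\mathbb R^{\Theta_0}$ that majorize $\Delta(\cdot,\gamma)$ coordinatewise, for some $\gamma$, form a convex set. Suppose that this set misses the open negative orthant. Separation then gives a probability measure $\pi$ on $\Theta_0$ with $\int\Delta(\eta,\gamma)\,d\pi\ge0$ whenever $\delta_c+\gamma$ has finite risk. The bounded estimator $\delta_c+\gamma=\delta_\pi$ gives $\mathcal E(\pi)\le\frac\kappa2\pi\{0\}$, contrary to (5.8).

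It follows that the sets
$$\{\gamma\in L^2(\mathbb P_{\eta=0}):\ \Delta(0,\gamma)\le0,\ \Delta(\eta,\gamma)\le0\},\qquad\eta\in\mathbb R^k,$$
have the finite intersection property. They are convex and bounded. They are closed by Fatou's lemma, since the laws $\mathbb P_\eta$ are mutually equivalent. They are therefore weakly compact and have a common element $\gamma$. The risk of $\delta_c+\gamma$ nowhere exceeds that of $\delta_c$, and it is smaller by at least $\kappa/2$ at $\eta=0$. ∎

## 6 Final Remarks

For both natural selection rules and any number of gamma populations, the Jeffreys estimator is the only admissible naive estimator of the selected entropy. This remains true for unequal shapes. For an intermediate rank among four or more populations with a common shape, no naive estimator is admissible.

The improvements in Theorems 2.1 and 3.1 are explicit. Their constants were chosen for ease of proof, and we have not assessed the gains numerically. The improvements in Theorem 4.2, and those for intermediate ranks, are shown to exist but are not given in closed form. Two problems remain open: to find explicit dominating estimators that are themselves admissible, and to complete the classification for intermediate ranks with unequal shapes.
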